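\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ff}{\textup{ff}}
\newcommand{\us}{\textup{us}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Stable inversion by regularized least squares with preview\\ for feedforward control from stationary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An identified inverse model of a nonminimum phase plant tends to inherit its unstable zero dynamics. Constraints on the weights restore stability, but do not guarantee tracking. We prove that, for stationary data, reference preview and an arbitrarily weak regularization can replace such constraints. First, we consider models that are linear in the past inputs and use features of the reference that are compatible with time shifts. Whichever plant generated the data, ridge regression returns an input--to--state stable controller for all but an explicitly bounded number of preview lengths. The instability summed over all preview lengths obeys a determinant bound, which is asymptotically sharp. Second, we consider saturated networks that are nonlinear in the past inputs, with Gaussian noise of size $\sigma$ added to these inputs during training and operation. Suppose that the data are bounded and satisfy a Lipschitz inverse recursion, and that the reference is distributed as the recorded output. Then, again outside a bounded number of preview lengths, every network with sufficiently small excess expected training cost solves the plant equation with long--run mean--squared error $O(\sigma^2\log(1/\sigma))$. The same bound holds for the tracking error if the closed loop has finite gain. The zero dynamics may be unstable, nonhyperbolic or chaotic.
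\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:Introduction}
The accuracy of a motion system depends largely on how well its feedforward controller inverts the plant. A convenient design is to regress the recorded input on previous inputs and on a window of outputs, and then to substitute the reference for the output. The resulting controller is a recursion that runs on its own previous values. For a nonminimum phase plant, the recursion that fits the data exactly is unstable.

Stable inversion resolves this difficulty with preview when a model is available. The classical nonlinear results require hyperbolic zero dynamics and sufficiently mild nonlinearities~\cite{Devasia1996,Zou2007}. Data--based designs often drop the recursion~\cite{Zhou2018} or use noncausal impulse response models~\cite{Blanken2020,AlTawaha2026}. Other guarantees rely on numerical inversion of a forward model~\cite{Bolderman2023}, on invertible architectures~\cite{Altiner2026}, or on reference points selected from the data~\cite{Jang2026}.

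Bolderman et al.~\cite{Bolderman2024} keep the recursion in their physics--guided neural network (PGNN). They impose input--to--state stability (ISS) by limiting the Lipschitz bound of the neural layer relative to a stable linear layer. For nonminimum phase plants they remove one past input per unstable zero, extend the preview and identify the model again. Their complete retraining procedure presumes that a long preview makes the refitted linear layer stable. This is not proved in~\cite{Bolderman2024}, nor is it shown that the constrained network can track.

In this paper we show that the stabilizing effect of preview is a general property of least squares, and that it extends to nonlinear recursions. For stationary data we obtain the following results.
\begin{enumerate}
\item Let the model be linear in $m$ past inputs, with features of the reference that are compatible with time shifts. If $\kappa$ is the ratio of input power to ridge weight, then at most $8m^3\kappa$ preview lengths give an unstable controller. The logarithms of the moduli of all unstable poles, summed over all preview lengths, are at most of order $\log(1+\kappa)$. Nothing is assumed about the plant (Theorem~\ref{th:Linear}). Both orders in $\kappa$ are sharp (Sec.~\ref{sec:Validation}).
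\item Let the model be any saturated network, trained and operated with noise of size $\sigma$ on its past inputs. Let the data be bounded and satisfy a Lipschitz inverse recursion. Outside a set of preview lengths of size polynomial in $1/\sigma$, every sufficiently accurate minimizer of the expected cost inverts the plant with long--run mean--squared equation error $O(\sigma^2\log(1/\sigma))$, for references distributed as the recorded output (Theorem~\ref{th:Nonlinear}). The weights are unconstrained, and the plant need not have a unique bounded inverse.
\end{enumerate}

\begin{remark}
Least--squares models are known to be stable for pure autoregressions~\cite{Whittle1963} and, under causality assumptions, for white or autoregressive exogenous signals~\cite{Mullis1976,Regalia1995}. In general they can be unstable~\cite{Soderstrom1981}, and increasing the causal model order does not remove unstable poles of the true dynamics~\cite{Galrinho2017}. Stability is therefore enforced by sufficiently strong regularization~\cite{VanGestel2001} or by projection~\cite{Jongeneel2021}. Minimum--norm solutions stabilize only the superfluous modes~\cite{Kumaresan1983,NonMinimal2025}. Theorem~\ref{th:Linear} starts from the covariance identity behind the classical results. Its new ingredient is that the defect in this identity is summable over the preview length.

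Training with noise is a standard regularizer~\cite{Bishop1995} and a common heuristic against drift of learned simulators~\cite{Sanchez2020}. Using the same noise during training and operation appears in~\cite{Block2023}, for generative policies under an incremental stability assumption. The data density and the smoothed distance to the data are used in~\cite{Kang2022,Suh2023} to design controllers that stay near the data. The proof of Theorem~\ref{th:Nonlinear} shows that this distance is a storage function for the least--squares predictor itself, even if the dynamics that it learns are unstable.
\end{remark}

Sec.~\ref{sec:Preliminaries} formulates the problem. Sec.~\ref{sec:Linear} and Sec.~\ref{sec:Nonlinear} treat linear and nonlinear recursions, respectively. Sec.~\ref{sec:Validation} compares the bounds with examples that can be analyzed exactly, and Sec.~\ref{sec:Conclusions} concludes. The proofs are collected in the appendices.

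\section{Preliminaries}
\label{sec:Preliminaries}
\subsection{Feedforward control preliminaries}
Consider a plant with input $u(k)\in\R^p$, vector output $y(k)$ and reference $r(k)$. The tracking error is $e(k):=r(k)-y(k)$, and the input is the sum of a feedback term and a feedforward term $u_{\ff}(k)$. We write $q$ for the forward shift, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Fix $m\geq1$ and $a\geq0$, and let $d:=mp$. The past inputs and the output window with preview $n\geq 0$ are
\begin{equation}
x(k):=\big(u(k-1),\ldots,u(k-m)\big),\qquad \phi_n(k):=\big(y(k-a),\ldots,y(k+n)\big).
\end{equation}
Replacing $u$ by $u_{\ff}$ and $y$ by $r$ defines $x_{\ff}(k)\in\R^d$ and $\phi_n^r(k)$.

As in~\cite{Bolderman2024}, a plant of finite order is written in inverse form,
\begin{equation}
\label{eq:Plant}
u(k)=g\big(x(k),\phi_{n_0}(k)\big),
\end{equation}
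where $n_0$ accounts for the delay. For a prescribed output, the recursion~\eqref{eq:Plant} describes the zero dynamics. Stable inversion asks for a \emph{bounded} $u_{\ff}$ with a small equation error
\begin{equation}
\label{eq:EquationError}
w(k):=u_{\ff}(k)-g\big(x_{\ff}(k),\phi^r_{n_0}(k)\big).
\end{equation}
In contrast to the training residual, $w(k)$ is evaluated on the past inputs that the controller has generated itself.

\subsection{Identified inverse models with preview}
\emph{\textbf{Data set:}} throughout, $(u(k),y(k))_{k\in\mathbb{Z}}$ is strictly stationary with $s^2:=\E|u(0)|^2<\infty$. The data may be noisy and recorded in closed loop. A finite record is included by extending it periodically and choosing the time origin uniformly at random. Expectations are then sample averages with cyclic indices.

\emph{\textbf{Model class:}} a model predicts $u(k)$ from $x(k)$ and $\phi_n(k)$. The PGNN with extended preview in~\cite{Bolderman2024} is an example.

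\emph{\textbf{Identification criterion:}} we minimize the mean--squared one--step prediction error, regularized by a ridge penalty in Sec.~\ref{sec:Linear} and by noise on $x(k)$ in Sec.~\ref{sec:Nonlinear}.

\subsection{Problem statement}
Consider the plant $y(k)=2u(k-1)-u(k)$. The model $2u(k-1)-y(k)$ has zero prediction error for every preview, but the corresponding controller diverges. Saturation keeps it bounded, at the price of violating the plant equation. Hence, a perfect fit and a bounded input together do not give tracking.

\emph{The problem addressed here is whether weakly regularized least squares selects a stable and accurate inverse by itself when preview is available, and for how many preview lengths it can fail to do so.}

\section{Input--to--state stability of models that are linear in past inputs}
\label{sec:Linear}
Let $\theta=[\theta_1,\ldots,\theta_m]\in\R^{p\times d}$, and consider the model $\theta x(k)+f(\phi_n(k))$. Its feedforward controller is
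\begin{equation}
\label{eq:LinearController}
x_{\ff}(k+1)=A(\theta)x_{\ff}(k)+Bf\big(\phi_n^r(k)\big),
\end{equation}
where $A(\theta)$ is the block companion matrix with first block row $\theta$, and $B=[I_p,0,\ldots,0]^T$. If $A(\theta)$ is Schur, then~\eqref{eq:LinearController} is ISS~\cite{Jiang2001} with respect to the signal $f(\phi_n^r(k))$, for every reference. If also $f$ is Lipschitz with $f(0)=0$, it is ISS with respect to $\phi^r_n(k)$, as required in~\cite{Bolderman2024}.

The components of $f(\phi_n(0))$ range over a closed linear space $\F_n$ of square--integrable functions of $\phi_n(0)$.

\begin{assumption}
\label{as:Nested}
For all $n\geq1$, $\F_{n-1}\subseteq\F_n$ and $q\F_{n-1}\subseteq\F_n$.
\end{assumption}

Assumption~\ref{as:Nested} holds for the linear functions of $\phi_n(0)$, and for all square--integrable functions of $\phi_n(0)$. It also holds for the span of all time shifts, within the window, of a fixed set of square--integrable features. These features can be physics--based terms and hidden neurons with arbitrary weights, so that only the linear parameters have to be optimal.

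For $\lambda>0$, let $(\hat\theta^{(n)},\hat f^{(n)})$ minimize
\begin{equation}
\label{eq:Ridge}
V_n(\theta,f):=\E\big|u(0)-\theta x(0)-f(\phi_n(0))\big|^2+\lambda\tr(\theta\theta^T),
\end{equation}
and put $A_n:=A(\hat\theta^{(n)})$. Let $\Pi_n$ be the componentwise orthogonal projection onto $\F_n$, and define
\begin{equation}
R_n:=\E\big[(x(0)-\Pi_nx(0))(x(0)-\Pi_nx(0))^T\big],\qquad P_n:=R_n+\lambda I.
\end{equation}
Thus $R_n$ measures the part of the past inputs that the output window does not explain. The index $\infty$ refers to the closure $\F_\infty$ of $\bigcup_n\F_n$. We quantify the instability of a matrix $A$ with eigenvalues $z_i$ by $M(A):=\prod_i\max\{1,|z_i|\}$.

\begin{theorem}[Preview yields ISS]
\label{th:Linear}
Suppose that Assumption~\ref{as:Nested} holds and $\lambda>0$, and let $\kappa:=s^2/\lambda$.
\begin{enumerate}
\item For every $n\geq1$, $M(A_n)^2\leq\det P_{n-1}/\det P_n$. Consequently,
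\begin{equation}
\label{eq:Budget}
\sum_{n=1}^{\infty}\log M(A_n)\leq\frac12\log\frac{\det P_0}{\det P_\infty}\leq\frac{d}{2}\log\Big(1+\frac{\kappa}{p}\Big).
\end{equation}
\item For all but at most $8m^3\kappa$ values of $n\geq1$, the matrix $A_n$ is Schur and
\begin{equation}
\label{eq:Decay}
\|A_n^k\|^2\leq(m\kappa+2)\Big(1-\frac{1}{8m^2(m\kappa+2)}\Big)^k,\qquad k\geq0.
\end{equation}
In particular, this holds for all sufficiently large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See~\ref{app:Linear}.
\end{proof}

The quantity $\log(\det P_{n-1}/\det P_n)$ measures what the newest output sample reveals about the past inputs, in the manner of Geweke's feedback measure~\cite{Geweke1982}. An identified inverse can be unstable only at the rate at which this information arrives, and the total information is finite. This resembles the data--rate theorem~\cite{Nair2004}, but it concerns a fitted model that need not describe the plant.

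The complete retraining procedure in~\cite{Bolderman2024} fits the linear layer without regularization. The next result justifies it for nondegenerate data, for any number of retained past inputs.

\begin{proposition}[Unregularized identification]
\label{prop:Unregularized}
Let $\lambda=0$ and let Assumption~\ref{as:Nested} hold. Suppose that no nontrivial linear combination of the components of $u(0),\ldots,u(-m)$ belongs to $\F_\infty$. Then the first inequality in~\eqref{eq:Budget} holds, and $A_n$ is Schur for all sufficiently large $n$.
\end{proposition}
\begin{proof}
See~\ref{app:Unregularized}.
\end{proof}

\section{Tracking guarantees for general PGNN feedforward controllers}
\label{sec:Nonlinear}
We now allow an arbitrary dependence on the past inputs. Fix $\rho\in(0,1)$ and equip $\R^d$ with the norm
\begin{equation}
|x|_\rho^2:=\sum_{i=1}^m\rho^{2(i-1)}|x_i|^2,\qquad x_i\in\R^p.
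\end{equation}
Let $\xi$ be standard Gaussian for this norm. Its blocks are independent with covariances $\rho^{-2(i-1)}I_p$, so older inputs receive more noise. For $\sigma>0$, the training cost is
\begin{equation}
\label{eq:NoisyCost}
V_n^\sigma(f):=\E\big|u(0)-f\big(x(0)+\sigma\xi,\phi_n(0)\big)\big|^2,
\end{equation}
with $\xi$ independent of the data. For models that are linear in the past inputs, this is a ridge cost with lag--dependent weights. The controller is operated in the same way as it is trained,
\begin{equation}
\label{eq:NoisyController}
u_{\ff}(k)=f\big(x_{\ff}(k)+\sigma\xi(k),\phi_n^r(k)\big),\qquad k\geq0,
\end{equation}
where the $\xi(k)$ are independent copies of $\xi$, independent of the reference.

\begin{assumption}
\label{as:Plant}
There are constants $U>0$ and $L,\bar w\geq0$, and a measurable function $g$, such that almost surely
\begin{equation}
|u(k)|\leq U,\qquad\big|u(k)-g\big(x(k),\phi_{n_0}(k)\big)\big|\leq\bar w.
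\end{equation}
Moreover, $|g(x,\phi)-g(x',\phi)|\leq L|x-x'|_\rho$ for all $\phi$ and all $x,x'$ in $\X:=\{x\in\R^d:|x_i|\leq U,\ i=1,\ldots,m\}$.
\end{assumption}

The constant $L$ may be arbitrarily large, and $\bar w$ accounts for disturbances and undermodelling. None of $g$, $L$ and $\bar w$ is used in training.

\begin{theorem}[Least squares performs stable inversion]
\label{th:Nonlinear}
Suppose that Assumption~\ref{as:Plant} holds. Let $\sigma>0$ and $J:=1+4mU^2/\sigma^2$. There is a set $\mathcal{E}$ of at most $J^{d+2}$ positive integers with the following property. Let $n\geq\max\{n_0,1\}$ with $n\notin\mathcal{E}$, and let $f$ be any measurable function with $|f|\leq U$ and
\begin{equation}
\label{eq:Excess}
V_n^\sigma(f)\leq\inf V_n^\sigma+\frac{\sigma^4}{4U^2}\exp(-J),
\end{equation}
where the infimum is over all measurable functions. Let $r$ have the same law as $y$. Then, for every $x_{\ff}(0)\in\X$, $k_0\geq0$ and $K\geq1$, the controller~\eqref{eq:NoisyController} satisfies
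\begin{equation}
\label{eq:Main}
\frac1K\sum_{k=k_0}^{k_0+K-1}\E|w(k)|^2\leq C\Big(\sigma^2(1+\log J)+\bar w^2+\frac{U^2}{K}\Big),
\end{equation}
where $C$ depends only on $m$, $p$, $\rho$ and $L$.
\end{theorem}
\begin{proof}
See~\ref{app:Nonlinear}.
\end{proof}

Networks that satisfy~\eqref{eq:Excess} exist. Indeed, $\tanh$ networks with one hidden layer are dense in $L^2$ of any finite measure~\cite{Hornik1991}, and this remains true after adding a square--integrable physics--based layer. Projecting the output onto the ball of radius $U$ does not increase~\eqref{eq:NoisyCost}.

The proof uses the storage function
\begin{equation}
\label{eq:Storage}
Q_{n,k}(x):=-2\sigma^2\log\E\Big[\exp\Big(-\frac{|x-x(k)|_\rho^2}{2\sigma^2}\Big)\,\Big|\,\phi_n(k)\Big].
\end{equation}
This is a smoothed squared distance from $x$ to the past inputs that occur in the data together with the current window. The optimal model continues these nearby data trajectories, and the existing mismatch moves to older lags, which carry less weight. Two effects can increase the storage substantially. The model may average trajectories that are separating, which the noise in~\eqref{eq:NoisyController} makes unlikely. A new reference sample may also rule out the trajectories that were being followed, which can have a significant mean effect for only a bounded number of preview lengths.

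To pass from $w$ to the tracking error, note that $(u_{\ff},r)$, with zero feedback input, is a trajectory of the closed loop in which~\eqref{eq:Plant} is disturbed by $w$. An incremental gain of this loop therefore suffices.

\begin{corollary}[Tracking error]
\label{cor:Tracking}
In the setting of Theorem~\ref{th:Nonlinear}, suppose that the closed loop satisfies $\sum_{k<K}|e(k)|^2\leq\Gamma_0+\Gamma^2\sum_{k<K}|w(k)|^2$ for all $K$, with $\Gamma$ constant and $\E\Gamma_0<\infty$. Then
\begin{equation}
\limsup_{K\to\infty}\frac1K\sum_{k=0}^{K-1}\E|e(k)|^2\leq C\Gamma^2\big(\sigma^2(1+\log J)+\bar w^2\big).
\end{equation}
\end{corollary}
\begin{proof}
Take expectations and apply~\eqref{eq:Main} with $k_0=0$.
\end{proof}

The gain condition concerns the feedback design and permits unstable zeros. For a scalar linear plant $N(q)u(k)=D(q)y(k+n_0)$ with feedback controller $C_{\textup{fb}}$, the transfer function from $w$ to $e$ is $-(q^{n_0}D+NC_{\textup{fb}})^{-1}$, whose poles are closed--loop poles.

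\begin{remark}
Theorem~\ref{th:Nonlinear} does not claim that $u_{\ff}$ approaches the recorded input. For example, let $y(k)=u(k)-T(u(k-1))$ with $T$ the tent map, and let the data be a stationary chaotic orbit of $T$, so that $y=0$. The zero reference has uncountably many bounded inverses and does not identify the recorded one. The theorem applies nevertheless.
\end{remark}

\begin{remark}
The tolerance in~\eqref{eq:Excess} is exponentially small because the proof covers states that are rarely visited in training. It is used only to obtain $\E|f-f^*|^2\leq\sigma^2$ during operation, where $f^*$ is the minimizer given in~\ref{app:Nonlinear}. The uniform bound $|f-f^*|\leq\sigma$ can therefore replace~\eqref{eq:Excess}.
\end{remark}

\section{Analytical validation}
\label{sec:Validation}
In this section $u$ and $y$ are scalar, and $\F_n$ is the span of $y(-a),\ldots,y(n)$.

\subsection{Linear nonminimum phase plants}
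\emph{\textbf{System dynamics:}} let $y=G(q)u$ with $G=N/D$ and $N(q)=\prod_{i=1}^m(1-z_iq^{-1})$. Here $N$ and $D$ are real polynomials in $q^{-1}$, the degree of $D$ is at most $a$, and $1/D$ is causal and stable. The zeros $z_i$ are distinct, nonzero and off the unit circle, and $D(z_i)\neq0$. Let $n_{\us}\geq1$ of them be unstable, with smallest modulus $z_*>1$.

\emph{\textbf{Training data generation:}} the input has zero mean and a spectral density that is bounded above and bounded away from zero.

\begin{proposition}[Sharpness and critical preview]
\label{prop:Sharp}
For this plant and these data, let $n_*:=\log(1/\lambda)/(2\log z_*)$ and fix $\varepsilon\in(0,1)$. As $\lambda\to0$, the following statements hold.
\begin{enumerate}
\item Both sides of the first inequality in~\eqref{eq:Budget} equal $(n_{\us}/2+o(1))\log(1/\lambda)$.
\item For small $\lambda$, $A_n$ is unstable for all $n\leq(1-\varepsilon)n_*$ and Schur for all $n\geq(1+\varepsilon)n_*$.
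\item Uniformly in $n\geq(1+\varepsilon)n_*$, the transfer function $C_{\ff}$ of the controller satisfies $\|1-GC_{\ff}\|_{L^2}=o(\sqrt\lambda)$ on the unit circle.
\end{enumerate}
\end{proposition}
\begin{proof}
See~\ref{app:Sharp}.
\end{proof}

Hence, ridge regression recovers the stable inverse without knowledge of $n_{\us}$ and without removing past inputs.

\subsection{A first--order plant}
Let $y$ be i.i.d.\ with zero mean and unit variance. For $z>1$, put $u(k-1)=\sum_{j\geq0}z^{-j-1}y(k+j)$, so that $y(k)=zu(k-1)-u(k)$. Take $m=1$ and $a=0$. After projection onto $\F_n$, the residual of $u(0)$ is $z$ times that of $u(-1)$. Therefore
\begin{equation}
R_n=s^2z^{-2(n+1)},\qquad A_n=\frac{zR_n}{R_n+\lambda}.
\end{equation}

\emph{\textbf{Results:}} for $\lambda=0$ we have $A_n=z$ for all $n$, so the nondegeneracy condition in Proposition~\ref{prop:Unregularized} cannot be omitted. For $\lambda>0$, we have $A_n\geq1$ exactly when $z^{2(n+1)}\leq(z-1)\kappa$. With $z=1+\mathrm{e}/\kappa$, this holds for at least $\kappa/(2\mathrm{e})-2$ values of $n\geq1$. The count in Theorem~\ref{th:Linear} thus has the correct order in $\kappa$. Delaying $y$ by $\ell$ samples moves these values to $n+\ell$. Hence, the largest unstable preview cannot be bounded in terms of $m$ and $\kappa$.

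The exceptional set in Theorem~\ref{th:Nonlinear} is also necessary. Take $z=2$ and $y(k)=\pm1$, so that $U=1$ and $\bar w=0$. For $r=y$, every bounded $u_{\ff}$ satisfies
\[
u(k-1)-u_{\ff}(k-1)=\sum_{j\geq0}2^{-j-1}w(k+j).
\]
With preview $n$, the value $u_{\ff}(k-1)$ is independent of $y(k+j)$ for $j\geq n$. The left--hand side then has mean square at least $4^{-n}/3$. By Jensen's inequality, so does $w$ in the long--run average. Every $n\geq 1$ with $4^{-n}>3C\sigma^2(1+\log J)$ must therefore belong to $\mathcal{E}$.

\section{Conclusions}
\label{sec:Conclusions}
For stationary data, an identified inverse can fail only to the extent that one more sample of preview is informative about the past inputs. For linear recursions with shift--compatible features, this principle gives ISS for every reference outside a bounded number of preview lengths, together with a sharp bound on the total instability. For nonlinear recursions trained and operated with noise, it gives stable inversion from bounded data of any plant with a Lipschitz inverse recursion.

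The nonlinear guarantee is a mean--square statement for references with the law of the recorded output, and it assumes a nearly minimal expected cost. Guarantees for other references, finite--sample rates and the optimal size of $\mathcal{E}$ are not established here.

\appendix

\section{Proof of Theorem~\ref{th:Linear}}
\label{app:Linear}
\begin{proof}
Fix $n\geq1$, and write $\theta=\hat\theta^{(n)}$ and $A=A_n$.

\emph{Step 1: a covariance inequality.} Let $u^\lambda$ be $u$ plus independent white Gaussian noise with covariance $\lambda I_p$, and define $x^\lambda$ accordingly. Up to the constant $p\lambda$, the cost~\eqref{eq:Ridge} equals $\E|u^\lambda(0)-\theta x^\lambda(0)-f|^2$. The optimal residual $\eta$ of this problem is orthogonal to $\F_n$ and to $x^\lambda(0)$. Its second moment is $\Sigma_n+\lambda(I+\theta\theta^T)$, where $\Sigma_n\succeq0$ is the second moment of the residual without the added noise. We have
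\[
(I-\Pi_n)x^\lambda(1)=A(I-\Pi_n)x^\lambda(0)+B\eta,
\]
and the two terms on the right are orthogonal. For every $v\in\R^d$, Assumption~\ref{as:Nested} and stationarity give
\[
\dist\big(v^Tx^\lambda(1),\F_n\big)\leq\dist\big(v^Tx^\lambda(1),q\F_{n-1}\big)=\dist\big(v^Tx^\lambda(0),\F_{n-1}\big).
\]
Taking second moments, and using $\F_{n-1}\subseteq\F_n$ for the second relation, we obtain
\begin{equation}
\label{eq:Key}
AP_nA^T+B\big(\Sigma_n+\lambda I+\lambda\theta\theta^T\big)B^T\preceq P_{n-1},\qquad P_n\preceq P_{n-1}.
\end{equation}

\emph{Step 2: the determinant bound.} Let $\bar A:=P_n^{-1/2}AP_n^{1/2}$ and $Z:=P_n^{-1/2}P_{n-1}P_n^{-1/2}$. By~\eqref{eq:Key}, $\bar A\bar A^T\preceq Z$ and $Z\succeq I$. Weyl's inequality~\cite[Theorem~3.3.2]{Horn1991} bounds the product of the $j$ largest eigenvalue moduli of $\bar A$ by the product of its $j$ largest singular values. The latter is at most $\sqrt{\det Z}$, because all eigenvalues of $Z$ are at least one. Hence $M(A)^2\leq\det Z$. Summing logarithms gives the first inequality in~\eqref{eq:Budget}. The second follows from $P_\infty\succeq\lambda I$, $\tr R_0\leq ms^2$ and the arithmetic--geometric mean inequality.

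\emph{Step 3: a strict Lyapunov inequality.} Let $H$ be block diagonal with blocks $h_iI_p$, where $h_i:=\lambda/(2(m+1-i))$, and let $c:=\lambda/(4m^2)$. For $v=(v_1,\ldots,v_m)$ and $v_{m+1}:=0$, block $i$ of $A^Tv$ is $\theta_i^Tv_1+v_{i+1}$. With $j=m-i$, the Cauchy--Schwarz inequality gives
\[
h_i|\theta_i^Tv_1+v_{i+1}|^2\leq\lambda|\theta_i^Tv_1|^2+\frac{\lambda}{2j+1}|v_{i+1}|^2.
\]
For $i<m$ we have $h_{i+1}-\lambda/(2j+1)=\lambda/(2j(2j+1))\geq c$, and also $h_1\geq c$. Summing over $i$ yields
\[
AHA^T\preceq H+\lambda B\theta\theta^TB^T-cI.
\]
Add this to~\eqref{eq:Key} and put $S:=P_n+H$, to obtain
\[
ASA^T\preceq S+(P_{n-1}-P_n)-cI,\qquad\lambda I\preceq S\preceq\lambda(m\kappa+2)I.
\]
The matrices $P_{n-1}-P_n$ are positive semidefinite, and their traces sum to at most $ms^2$. Hence, at most $2ms^2/c=8m^3\kappa$ of them have norm greater than $c/2$. For every other $n$,
\[
ASA^T\preceq S-\frac c2I\preceq\Big(1-\frac{1}{8m^2(m\kappa+2)}\Big)S.
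\]
Iterating and using the bounds on $S$ proves~\eqref{eq:Decay}.
\end{proof}

\section{Proof of Proposition~\ref{prop:Unregularized}}
\label{app:Unregularized}
\begin{proof}
By assumption, the second moment of $(I-\Pi_\infty)(u(0),x(0))$ is positive definite. So are its block $R_\infty$ and the Schur complement $\Sigma_\infty$ of this block. Since $R_n\succeq R_\infty$, Step~1 and the first part of Step~2 above apply with $\lambda=0$. The projections $\Pi_n$ converge strongly to $\Pi_\infty$. Hence $A_n\to A_\infty$, and~\eqref{eq:Key} gives
\[
A_\infty R_\infty A_\infty^T+B\Sigma_\infty B^T\preceq R_\infty.
\]
If $A_\infty^Tv=zv$ with $|z|\geq1$, this inequality forces $v_1=0$. The companion structure then gives $v_{i+1}=zv_i$ for $i<m$, so $v=0$. Thus $A_\infty$ is Schur, and so is $A_n$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{th:Nonlinear}}
\label{app:Nonlinear}
\begin{proof}
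All norms, inner products and derivatives on $\R^d$ refer to $|\cdot|_\rho$. We may take $r=y$. Let $R:=2U\sqrt m$, so that $\X$ lies in a ball of radius $R/2$ and $J=1+R^2/\sigma^2$. Since $|f|\leq U$, the state $x_{\ff}(k)$ stays in $\X$.

We use the Gibbs variational formula. For a probability measure $\pi$ and a bounded measurable function $F$,
\begin{equation}
\label{eq:Gibbs}
-2\sigma^2\log\int \mathrm{e}^{-F/(2\sigma^2)}d\pi=\min_\nu\Big\{\int F\,d\nu+2\sigma^2\KL(\nu\|\pi)\Big\},
\end{equation}
where $\KL$ is the relative entropy. The minimum over probability measures is attained by $d\nu\propto \mathrm{e}^{-F/(2\sigma^2)}d\pi$.

\emph{Step 1: the optimal model.} Fix $k$ and suppress the argument $\phi_n(k)$. Let $\pi$ be the conditional law of $(u(k),x(k))$ given $\phi_n(k)$, with integration variables $(u',x')$, and write $Q=Q_{n,k}$. For $z\in\R^d$, define the probability measure $\nu_z$ and its moments by
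\[
d\nu_z\propto \mathrm{e}^{-|z-x'|_\rho^2/(2\sigma^2)}d\pi,\quad\mu(z):=\int x'\,d\nu_z,\quad v(z):=\int|x'-\mu(z)|_\rho^2\,d\nu_z.
\]
By Bayes' rule, $f^*(z):=\int u'\,d\nu_z$ minimizes~\eqref{eq:NoisyCost}, and $|f^*|\leq U$. Differentiation gives $\nabla Q(z)=2(z-\mu(z))$ and $\operatorname{div}\mu(z)=v(z)/\sigma^2$. In particular, on $\X$ the function $Q$ takes values in $[0,R^2]$ and is $2R$--Lipschitz. The same holds for the smoothed distance to any probability measure on $\X$.

\emph{Step 2: dissipation for a fixed window.} Condition on the reference and on $\xi(0),\ldots,\xi(k-1)$. This fixes $\pi$ and $x:=x_{\ff}(k)$. Write $\xi=\xi(k)$, let $\E_\xi$ be the expectation over $\xi$, and put
\[
z:=x+\sigma\xi,\qquad\Delta:=\int|x-x'|_\rho^2\,d\nu_z,\qquad\zeta:=|f(z)-f^*(z)|^2.
\]
The map $\mu$ is bounded with bounded derivative, so Gaussian integration by parts gives $\sigma\E_\xi\langle\xi,\mu(z)\rangle=\E_\xi v(z)$. Since $\E_\xi\xi=0$ and $|\mu(z)-x|_\rho^2\leq\Delta$, it follows that
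\begin{equation}
\label{eq:Stein}
\E_\xi v(z)=\sigma\E_\xi\langle\xi,\mu(z)-x\rangle\leq\sigma\sqrt{d\,\E_\xi\Delta}.
\end{equation}

Next, we bound the relative entropy of $\nu_z$. Evaluating~\eqref{eq:Gibbs} for $Q(z)$ at its minimizer $\nu_z$, and at the competitor $\nu_x$, gives
\begin{align*}
Q(z)&=\Delta+2\sigma\langle\xi,x-\mu(z)\rangle+\sigma^2|\xi|_\rho^2+2\sigma^2\KL(\nu_z\|\pi),\\
Q(z)&\leq Q(x)+2\sigma\langle\xi,x-\mu(x)\rangle+\sigma^2|\xi|_\rho^2.
\end{align*}
Subtracting and averaging over $\xi$, we obtain
\begin{equation}
\label{eq:Entropy}
2\sigma^2\E_\xi\KL(\nu_z\|\pi)\leq Q(x)-\E_\xi\Delta+2\E_\xi v(z).
\end{equation}

Let $Q^+$ be defined as in~\eqref{eq:Storage}, with $x(k+1)$ in place of $x(k)$ but with the same window $\phi_n(k)$. The next controller state is $x_+=(f(z),x_1,\ldots,x_{m-1})$, and a data point moves to $x'_+=(u',x'_1,\ldots,x'_{m-1})$. The definition of the norm gives
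\[
|x_+-x'_+|_\rho^2\leq|f(z)-u'|^2+\rho^2|x-x'|_\rho^2.
\]
Since $n\geq n_0$, we have $|u'-g(x')|\leq\bar w$ for $\pi$--almost all $(u',x')$. As $f^*(z)$ is the mean of $u'$ under $\nu_z$ and $\mu(z)\in\X$,
\[
\int|f(z)-u'|^2d\nu_z\leq\zeta+\int|u'-g(\mu(z))|^2d\nu_z\leq\zeta+2\bar w^2+2L^2v(z).
\]
Now use $\nu_z$ as a competitor in~\eqref{eq:Gibbs} for $Q^+(x_+)$, much as the shifted optimizer is used in predictive control~\cite{Mayne2000}. With $\alpha:=1-\rho^2$, inequalities~\eqref{eq:Entropy} and~\eqref{eq:Stein} and Young's inequality yield
\begin{align}
\E_\xi Q^+(x_+)&\leq Q(x)-\alpha\E_\xi\Delta+2(L^2+1)\E_\xi v(z)+2\bar w^2+\E_\xi\zeta\nonumber\\
&\leq Q(x)-\frac\alpha2\E_\xi\Delta+\frac{2(L^2+1)^2d}{\alpha}\sigma^2+2\bar w^2+\E_\xi\zeta.\label{eq:Dissipation}
\end{align}

\emph{Step 3: the approximation error.} Let $\gamma_x$ be the density of $x+\sigma\xi$. Given the window, the noisy regressor has density $\bar\gamma:=\int\gamma_{x'}\,d\pi$ in training and density $\gamma_x$ in operation. By convexity of $t\mapsto1/t$,
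\[
\int\frac{\gamma_x^2}{\bar\gamma}\leq\int\Big(\int\frac{\gamma_x^2}{\gamma_{x'}}\Big)d\pi=\int \mathrm{e}^{|x-x'|_\rho^2/\sigma^2}d\pi\leq \mathrm{e}^{J}.
\]
The Cauchy--Schwarz inequality and $|f-f^*|\leq2U$ give
\[
\E_\xi\zeta\leq2U\mathrm{e}^{J/2}\Big(\int|f-f^*|^2\bar\gamma\Big)^{1/2}.
\]
The expectation of the last integral is $V_n^\sigma(f)-V_n^\sigma(f^*)$. Hence, Jensen's inequality and~\eqref{eq:Excess} imply $\E\zeta\leq\sigma^2$.

\emph{Step 4: moving the window.} The state $x_+$ depends on the reference, so we compare $Q^+$ and $Q_{n,k+1}$ uniformly on $\X$. Let $\mathcal{N}$ be a maximal $(\sigma^2/R)$--separated subset of $\X$. Comparing volumes shows that it has at most $J^d$ points. The Lipschitz bounds in Step~1 give
\begin{equation}
\label{eq:Net}
\begin{split}
\sup_\X\,(Q_{n,k+1}-Q^+)\leq{}&4\sigma^2+\max_{\mathcal N}\,(Q_{n-1,k+1}-Q^+)\\
&+\max_{\mathcal N}\,|Q_{n,k+1}-Q_{n-1,k+1}|.
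\end{split}
\end{equation}

The first maximum accounts for discarding the oldest sample. Since $\phi_{n-1}(k+1)$ is part of $\phi_n(k)$, the tower property gives
\[
\E\exp\Big(\frac{Q_{n-1,k+1}(b)-Q^+(b)}{2\sigma^2}\Big)=1
\]
for each fixed $b\in\mathcal N$. Bounding the maximum of these exponentials by their sum and applying Jensen's inequality, we find that the first maximum has expectation at most $2\sigma^2d\log J$.

The second maximum accounts for the newest sample. Its expectation $\delta_n$ does not depend on $k$, by stationarity. For fixed $b\in\X$, the conditional expectation in~\eqref{eq:Storage} is a martingale in $n$. Hence, $Y_n:=Q_{n,0}(b)$ is a submartingale with values in $[0,R^2]$, and
\[
\E(Y_n-Y_{n-1})^2=\E Y_n^2-\E Y_{n-1}^2-2\E\big[Y_{n-1}(Y_n-Y_{n-1})\big]\leq\E Y_n^2-\E Y_{n-1}^2.
\]
Summing over $n$ and over $b\in\mathcal N$ gives $\sum_{n\geq1}\delta_n^2\leq J^dR^4$. Define
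\[
\mathcal E:=\{n\geq1:\delta_n>\sigma^2\}.
\]
This set does not depend on $f$, and it has at most $J^dR^4/\sigma^4\leq J^{d+2}$ elements.

\emph{Step 5: summation.} Let $n\notin\mathcal E$ and $W(k):=\E Q_{n,k}(x_{\ff}(k))\in[0,R^2]$, and write $\Delta(k)$ for $\Delta$ at time $k$. Combining~\eqref{eq:Dissipation} with Steps~3 and~4 gives
\[
W(k+1)\leq W(k)-\frac\alpha2\E\Delta(k)+\omega,
\]
where
\[
\omega:=2\bar w^2+\sigma^2\Big(\frac{2(L^2+1)^2d}{\alpha}+2d\log J+6\Big).
\]
The average of $\E\Delta(k)$ over any $K$ consecutive steps is therefore at most $(2/\alpha)(\omega+R^2/K)$. Finally,
\[
|w(k)|\leq|f(z)-f^*(z)|+\int|u'-g(x)|\,d\nu_z\leq\sqrt\zeta+\bar w+L\sqrt{\Delta(k)}.
\]
Thus $\E|w(k)|^2\leq3\sigma^2+3\bar w^2+3L^2\E\Delta(k)$, and~\eqref{eq:Main} follows.
\end{proof}

\section{Proof of Proposition~\ref{prop:Sharp}}
\label{app:Sharp}
\begin{proof}
Constants $c_i$ are independent of $n$ and $\lambda$. For a row vector $\theta$, put $\beta_\theta(z):=1-\sum_j\theta_jz^{-j}$, and write $\beta_n$ for $\beta_{\hat\theta^{(n)}}$. The eigenvalues of $A_n$ are the roots of the monic polynomial $z^m\beta_n(z)$.

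\emph{Step 1: zeros that the window cannot resolve.} For a zero $z_i$, let $\chi(k):=z_i^k/D(z_i)$ on $[-a-m,n]$, and $\chi(k):=0$ elsewhere. The sequence $\psi:=D(q)\chi$ equals $z_i^k$ on $[-m,n]$, and $\|\psi\|_{\ell^2}\leq c_1\max\{1,|z_i|^n\}$. Its response $G(q)\psi=N(q)\chi$ vanishes on $[-a,n]$.

By the lower bound on the spectral density, $u(k)\mapsto\psi(k)$ extends to a linear functional on the closed span of the inputs, with norm at most $c_2\|\psi\|_{\ell^2}$. This functional vanishes on $\F_n$. Hence, every polynomial $\beta$ in $q^{-1}$ of degree at most $m$ satisfies
\begin{equation}
\label{eq:Dual}
|\beta(z_i)|\leq c_3\max\{1,|z_i|^n\}\,\dist\big(\beta(q)u(0),\F_n\big).
\end{equation}
The true model has zero residual, so the minimum of~\eqref{eq:Ridge} is at most $c_4\lambda$. It follows that
\begin{equation}
\label{eq:Roots}
|\beta_n(z_i)|\leq c_5\sqrt\lambda\,\max\{1,|z_i|^n\}.
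\end{equation}

\emph{Step 2: short previews.} Let $|z_i|>1$ and $n\leq(1-\varepsilon)\log(1/\lambda)/(2\log|z_i|)$. By~\eqref{eq:Roots}, $A_n$ has an eigenvalue within $c_6\lambda^{\varepsilon/(2m)}$ of $z_i$. This proves the instability in statement~2. For small $\lambda$, distinct zeros give distinct eigenvalues, so
\[
\sum_{n\geq1}\log M(A_n)\geq\big(1-\varepsilon-o(1)\big)\frac{n_{\us}}{2}\log\frac1\lambda.
\]
Conversely, if $R_\infty b=0$, then~\eqref{eq:Dual} with $n\to\infty$ gives $\sum_jb_jz_i^{-j}=0$ at every stable zero. These $m-n_{\us}$ conditions are linearly independent, so $\dim\ker R_\infty\leq n_{\us}$. For $\lambda\leq1$ we obtain $\det P_\infty\geq c_7\lambda^{n_{\us}}$ with $c_7>0$, and $\det P_0\leq c_8$. Since $\varepsilon$ is arbitrary,~\eqref{eq:Budget} proves statement~1.

\emph{Step 3: long previews.} Factor $N=N_{\textup{s}}N_{\textup{u}}$ into its stable and unstable parts. Let $\theta^\circ$ be the unique vector of least norm for which $N_{\textup{s}}$ divides $\beta_{\theta^\circ}$. The stable expansion of $1/N_{\textup{u}}(q)$ contains only powers $q^j$ with $j\geq n_{\us}$, and its coefficients are $O(z_*^{-j})$. The quotient $\beta_{\theta^\circ}/N_{\textup{s}}$ has degree at most $n_{\us}$ in $q^{-1}$. Therefore
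\[
\beta_{\theta^\circ}(q)u(0)=\frac{\beta_{\theta^\circ}(q)}{N_{\textup{s}}(q)}\,\frac{D(q)}{N_{\textup{u}}(q)}\,y(0)
\]
involves only $y(j)$ with $j\geq-a$, and its distance to $\F_n$ is $O(z_*^{-n})$.

Take any sequence with $\lambda\to0$ and $n\geq(1+\varepsilon)n_*$. Then $z_*^{-2n}\leq\lambda^{1+\varepsilon}$, so the minimum of~\eqref{eq:Ridge} is at most $\lambda(|\theta^\circ|^2+o(1))$. Hence, $\hat\theta^{(n)}$ is bounded and each limit point has norm at most $|\theta^\circ|$. By~\eqref{eq:Roots}, the polynomial of such a limit point is divisible by $N_{\textup{s}}$. Thus $\hat\theta^{(n)}\to\theta^\circ$, and the mean--squared residual is $o(\lambda)$.

It remains to show that $\beta_{\theta^\circ}$ is stable, for which we use the minimum--norm argument of~\cite{Kumaresan1983}. Write $\beta_{\theta^\circ}=(1-zq^{-1})\beta'$, where $z$ is a zero of the quotient $\beta_{\theta^\circ}/N_{\textup{s}}$. The vector $\theta^\circ$ is also minimal over complex coefficients, since taking real parts preserves divisibility by $N_{\textup{s}}$. Minimizing the coefficient norm over $z$ gives $|z|=|\langle\beta',q^{-1}\beta'\rangle|/\|\beta'\|_{\ell^2}^2$. This is less than one, because a nonzero finite sequence is not proportional to its shift.

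Along the sequence, $A_n$ is therefore eventually Schur, and $|\beta_n|$ is bounded away from zero on the unit circle. The residual equals $\beta_n(1-GC_{\ff})u$, so the lower bound on the spectral density gives $\|1-GC_{\ff}\|_{L^2}=o(\sqrt\lambda)$. Since the sequence was arbitrary, statements~2 and~3 follow.
\end{proof}

\end{document}
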